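# The Shortest Connection Game with Simple Paths: A Complexity Dichotomy for Topological Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Shortest Connection Game of Darmann, Pferschy and Schauer, two selfish players alternately extend paths in a directed graph until the paths meet. For simple paths, those authors gave a polynomial algorithm on cactus graphs and asked about larger classes.

We determine the complexity of the simple-path game for every class of underlying simple graphs that is closed under subgraphs and homeomorphism. There are three explicit families of obstructions. If the class contains one of these families entirely, the game is PSPACE-complete. Otherwise its subgame perfect equilibrium can be computed in polynomial time. In particular, the game is polynomial on outerplanar and series-parallel graphs, and PSPACE-complete on planar graphs of maximum degree three and treewidth three.

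The algorithm rests on a structure theorem. If a graph contains no subdivision of one fixed member of each family, then only polynomially many vertex sets can arise as components after deleting a fixed number of disjoint paths. This also gives polynomial algorithms for Partizan Vertex Geography and Tron on such graphs.

*Keywords:* path-forming games, subgame perfect equilibrium, complexity dichotomy, topological minor, VC-dimension

## 1 Introduction

Let $G=(V,E)$ be a directed graph with nonnegative rational edge costs, and let $s,t$ be distinct vertices. In the Shortest Connection Game [4], player $A$ grows a directed path from $s$ and player $B$ grows one from $t$. They add one edge at a time, alternately, and $A$ begins. Play stops when a player steps onto a vertex of the opponent's path. Each player pays for its own edges and wants to pay as little as possible. We impose all three rules of [4]:

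> **(R1)** A move is legal only if some continuation of the play still makes the paths meet. Passing is not allowed.
>
> **(R2)** No edge is used twice.
>
> **(R3)** No player visits a vertex twice.

We write SCG for the game with these rules, and ask on which networks it is tractable.

The *underlying graph* of $G$ is the simple graph in which $u,v$ are adjacent whenever $(u,v)\in E$ or $(v,u)\in E$. Thus two opposite edges give one undirected edge here, whereas [4] counts them as two. The game on a graph class means the game on directed graphs whose underlying graph is in the class.

A class of finite simple graphs is *topological* if it is closed under subgraphs, and a subdivision of a graph $H$ belongs to it exactly when $H$ does. Examples are forests, cactus graphs, series-parallel graphs, graphs embeddable in a fixed surface, and graphs of treewidth or maximum degree at most a fixed $r\ge 2$. So is every intersection of topological classes.

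Three families of graphs will decide the question. The first two start from a path $p_1q_1p_2q_2\dots p_kq_k$ and vertices $v_1,\dots,v_k$, where $v_i$ is adjacent to $p_i$ and $q_i$.

- The *triangle ladder* $L_k$ has in addition a path $h_1\dots h_k$ and the *spokes* $v_ih_i$.
- The *triangle fan* $F_k$ has in addition one vertex $h$ and the *spokes* $v_ih$.
- The *crossed ladder* $X_k$ consists of disjoint paths $p_1q_1\dots p_kq_k$ and $p'_1q'_1\dots p'_kq'_k$ and, for each $i$, a *crossing* formed by the edges $p_iq'_i$ and $p'_iq_i$.

```
 o---o---o---o---o---o        o---o---o---o---o---o
  \ /     \ /     \ /          \ /     \ /     \ /
   o       o       o            X       X       X
   |       |       |           / \     / \     / \
   o-------o-------o          o---o---o---o---o---o
```
*Figure 1: $L_3$ and $X_3$. Contracting the bottom path of $L_3$ gives $F_3$.*

### 1.1 Game Theoretic Setting

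A *position* is a pair of disjoint directed paths from $s$ and $t$, together with the player to move. Its *value* is the pair of costs still to be paid, determined by backward induction. As in [4], a player minimizes its own cost and breaks ties in favour of the opponent.

If the player to move is stuck, we assign the value $(\infty,\infty)$. A value is then finite exactly when a meeting is still possible, so this convention implements (R1). The resulting subgame perfect play is called *spe-conn*. Its cost pair $(c(A),c(B))$ is uniquely determined.

### 1.2 Related Literature and Our Contribution

Darmann, Pferschy and Schauer [4] proved that SCG is PSPACE-complete on bipartite graphs, NP-hard on acyclic graphs, and solvable in quadratic time on cactus graphs. They left outerplanar and series-parallel graphs open, and suspected that hardness might begin just beyond cactus graphs.

Bodlaender [1] showed that Vertex Geography, which has one shared token, is solvable in linear time for bounded treewidth. The two-token games Partizan Vertex Geography and Tron are polynomial on trees [2, 7] and PSPACE-complete in general [6, 7, 10]. For recent hardness results on edge versions of Geography, see [8, 11].

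Our main result is the following.

**Theorem 1.** *Let $\mathcal C$ be a topological class. If $\mathcal C$ contains all $F_k$, or all $L_k$, or all $X_k$, then SCG on $\mathcal C$ is PSPACE-complete, even with polynomially bounded integer costs. Otherwise spe-conn can be computed on $\mathcal C$ in polynomial time.*

**Corollary 2.**

*(a) For every fixed $r$, SCG is polynomial on graphs with at most $r$ pairwise edge-disjoint subdivisions of $K_4$. These include all series-parallel and outerplanar graphs.*

*(b) SCG is PSPACE-complete on planar graphs of maximum degree three and treewidth three, even without opposite edges.*

*(c) Let $H$ have minimum degree at least three. SCG on $H$-minor-free graphs is polynomial if $H$ is a minor of some $F_k$ and of some $X_k$, and PSPACE-complete otherwise.*

Part (a) answers the question of [4]. Part (b) shows that Bodlaender's theorem has no analogue for SCG unless P = PSPACE.

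Section 2 proves hardness. It borrows two ideas from [4]: forcing the opponent through (R1), and keeping the players synchronized by path lengths.

Section 3 proves the structure theorem and derives the algorithm. Its linked sequences of separations, and the adjacency relation between the linking paths, are established tools of graph minor theory [3, 12]. The treatment of two parallel paths is related to the description of vital linkages of order two in [9].

## 2 Hardness Results for the Shortest Connection Game

We use the decision problem of [4].

> **Input:** An instance of SCG and bounds $C_A,C_B$.
>
> **Question:** Does spe-conn satisfy $c(A)\le C_A$ and $c(B)\le C_B$?

The game tree has depth at most $|V|$, so the problem is in PSPACE.

**Theorem 3.** *SCG is PSPACE-hard, with polynomially bounded integer costs, on every topological class containing all $L_k$, all $F_k$, or all $X_k$. In the first two cases no opposite edges are needed.*

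**Proof.** We reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula [15],
$$\Phi=Q_1x_1\dots Q_nx_n\;(C_1\wedge\dots\wedge C_m),$$
where $n\ge1$, $m\ge2$ and the $C_j$ are clauses.

The idea is that $A$ records a truth assignment in its path, while $B$ supervises it by timing alone. Then $B$ may name a clause by delaying its own arrival. Player $A$ answers with a literal, and the price of the answer depends on that delay.

### Part 1: Construction of the Graph

Put
$$\lambda=m+2,\qquad \omega=2m+2,\qquad M=(2n+1)\omega .$$
Let $\delta_i=1$ if $x_i$ is existential and $\delta_i=2$ if it is universal. The length of a path is its number of edges. Edges cost $0$ unless stated otherwise.

A *switch* consists of an entry, an exit, and two internally disjoint directed paths from entry to exit, called *routes*. We build three versions of the graph, named L, F and X. The lengths of the paths called corridors, toll road, ramps and traps are fixed at the end.

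**The main line.** All versions contain the following pieces, concatenated from left to right.

1. Start at $t=b_0$. For $i=1,\dots,n$, the vertex $b_{i-1}$ is followed by a path of length $3$, the $i$-th *choice switch*, and a path of length $\lambda+12$ ending in $b_i$. The routes of this switch have lengths $\lambda+1$ and $\lambda+\delta_i$.
2. After $b_n$ come a path of length $3$ and switches $\Sigma_0,\dots,\Sigma_{m-1}$, consecutive ones being joined by an edge. In $\Sigma_0$, the *accepting* route has length $\lambda$ and its first edge costs $1$. The *objecting* route has length $\lambda+2m+1$. The other switches have routes of lengths $\lambda$ and $\lambda+1$.
3. A path, *$B$'s corridor*, leads to a switch $\Sigma_m$ with exit $f$. Its short route has length $\lambda$ and a first edge of cost $2$. Its long route has length $\lambda+m$. Next come the edge $(f,s)$ of cost $1$ and an edge $(s,a_0)$.
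4. For $i=1,\dots,n$, the vertex $a_{i-1}$ is followed by a switch for the literal $x_i$, a switch for $\bar x_i$, and a vertex $a_i$, with paths of length $5$ in between. A literal switch has a *false route* of length $\lambda$ and a *true route*. The true route has length $\lambda+1$ for $x_i$ and $\lambda+\delta_i$ for $\bar x_i$. Both routes have total cost $\omega$, placed on the first edge unless stated otherwise.

**Traps.** For $1\le i\le n$, the two vertices before $b_i$ and the two after it are the *guards* of $b_i$. From each guard starts a *trap*, a directed path on new vertices that ends in a sink.

**Tails.** For a literal $\ell$ and $1\le j\le m$, let
$$g_\ell(j)=\begin{cases}2j&\text{if }\ell\in C_j,\\ 2j+2&\text{otherwise.}\end{cases}$$
This function is nondecreasing and at most $\omega$. The *tail of $\ell$* is a directed path of length $m$ whose first $j$ edges cost $g_\ell(j)$ in total. Its location depends on the version.

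The *default tail* is a directed path of length $2m$ on new vertices. Its first $m$ edges are free, and its first $m+j$ edges cost $2j+1$ in total, for $1\le j\le m$.

**Version L.** The tail of $\ell$ is the false route of $\ell$ without its first and last edge. That first edge is free and that last edge costs $\omega-g_\ell(m)$. Add a directed *return line* through new vertices in the order
$$r_{n+1},\;r_n,\;r_{\bar x_n},\;r_{x_n},\;r_{n-1},\;\dots,\;r_1,\;r_{\bar x_1},\;r_{x_1},\;r_0 .$$
Add also:

- a path from $a_n$ to $r_{n+1}$, *$A$'s corridor*;
- an edge $(a_i,r_i)$ of cost $M$ for each $1\le i\le n$;
- a path from $r_0$ to $t$, the *toll road*, whose first edge costs $M$;
- a path, called a *ramp*, from each $r_\ell$ to the start of the tail of $\ell$, and a ramp from $r_0$ to the start of the default tail.

**Version F.** Contract the return line of version L to one vertex, which inherits all the names $r_i$ and $r_\ell$.

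**Version X.** Here all tails lie on new vertices and end in sinks. For every switch, call the last three inner vertices $u,v,w$ of each route its *lane*. Add two vertices $q',p'$ per switch, and for both lanes add the edges
$$(q',w),\quad (w,v),\quad (v,u),\quad (u,p').$$
This is the *back passage* of the switch. It leads from $q'$ to $p'$ in four steps through either lane. A player who enters a lane along a route and then takes $(u,p')$ is said to *turn back*.

Add the return line and the four listed items of version L, with two changes.

- Each vertex $r_\ell$ is replaced by the back passage of the switch of $\ell$. The ramp of $\ell$ starts at the middle vertex of the false lane.
- The toll road ends at the start of the back passage of $\Sigma_m$. The back passages of the switches in items 1–3 are joined by single edges from right to left. The leftmost one is joined by an edge to $t$.

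**Lengths.** Let $\nu$ be the number of vertices when all corridors, ramps, traps and the toll road are single edges. Give $A$'s corridor and the toll road length $4\nu$, and $B$'s corridor length $5\nu$.

Suppose $B$ objects and takes exactly $j-1$ long routes in $\Sigma_1,\dots,\Sigma_{m-1}$. We say that $B$ *names* $C_j$. For a suitable constant $T$, the length of its path from $b_n$ to $f$ is as follows.

| Decision of $B$ | Length from $b_n$ to $f$ |
|---|---|
| names $C_j$, short route in $\Sigma_m$ | $T+j$ |
| names $C_j$, long route in $\Sigma_m$ | $T+m+j$ |
| accepts, any further routes | at most $T-1$ |

Here $5\nu+2\le T\le6\nu$. Walking from $a_n$ through the corridor and along the return line, $A$ reaches the start of each ramp after at least $4\nu$ and fewer than $5\nu$ steps. Choose each ramp length so that the start of its tail is reached after exactly $T$ steps. All ramp lengths then lie between $2$ and $2\nu$.

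The traps at $b_i$ have length $D_i$. In versions L and F, $D_i-1$ is the directed distance from $r_i$ to $t$. In version X it is the directed distance from $r_i$ to either lane of the $i$-th choice switch.

The construction takes polynomial time, and all costs are integers bounded by $M$.

**The underlying graph.** In versions L and F, each switch is a subdivided triangle with at most one spoke. The other connections between the main line and the return line are spokes at triangles whose edge $p_iq_i$ is deleted. In version L we view the toll road as an extension of the return line followed by such a spoke. Traps, and the default ramp with its tail, are pendant paths. They arise by subdividing a spoke and deleting one of its edges.

In version X, each switch with its back passage forms two consecutive crossings, the lanes being the ladder sides between them. Every other connection between the two sides is a crossing with one edge deleted. A pendant path arises by also subdividing and cutting the remaining edge.

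All connections occur in the required left-to-right order. Hence a subdivision of the underlying graph is a subgraph of a subdivision of some $L_k$, $F_k$ or $X_k$, respectively. The instance therefore belongs to the given class.

### Part 2: The Reduction

The first move $(s,a_0)$ is forced. After it we count time in rounds, each consisting of a move of $B$ followed by a move of $A$.

**Observation 1.** *If $A$ uses no edge of cost $M$ in a completed play, then $B$ ends the play with $(f,s)$, and $A$ follows the main line to $a_n$ and enters its corridor.*

*Proof.* Consider the set of vertices reachable from $s$ without the toll road. It does not contain $t$, and the only edge entering it is $(f,s)$. This gives the first claim. It also shows that $B$ traverses its corridor, so the play lasts more than $5\nu$ rounds.

Only in version X can $A$ leave the main line early without paying $M$, namely by entering a ramp or turning back. It then cannot reach $a_n$: a ramp leads to a sink, and after turning back $A$ would have to revisit the entry of the switch. So $A$ uses no corridor and at most one ramp. It makes at most $3\nu$ moves, a contradiction. ◇

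**Observation 2.** *As long as $A$ has used no edge of cost $M$, it is illegal for $B$ to turn back.*

*Proof.* After turning back, $B$ is confined to the left of that switch and cannot enter a trap or corridor. It cannot reach the path of $A$, and is stuck within $\nu$ moves. Player $A$ needs at least $4\nu$ moves to reach the path of $B$. ◇

**Observation 3.** *Suppose $B$ has followed the main line, stands on a guard of $b_i$, and is to move. Suppose $A$ has followed the main line, continued by its corridor, and stands at most two steps before or after $a_i$. Then $B$ may enter the trap if and only if $A$ stands on $a_i$.*

*Proof.* The move is legal exactly when $A$ can reach the path of $B$ within $D_i$ moves. Every such connection passes through $r_i$ and needs at least $D_i-1$ further steps. This bound is attained without revisiting a vertex; in version X, one uses the lanes that $A$ left free. Among the five possible locations of $A$, only $a_i$ is one step from $r_i$. ◇

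Call a position *synchronized at stage $i$* if both players have stayed on the main line, they reached $a_j$ and $b_j$ in the same round for every $j\le i$, and they now stand on $a_i$ and $b_i$ with $B$ to move.

From $b_{i-1}$ to $b_i$, player $B$ needs $2\lambda+15$ steps plus a *delay* of $1$ or $\delta_i$. From $a_{i-1}$ to $a_i$, player $A$ needs $2\lambda+15$ steps plus a delay of $0$, $1$, $\delta_i$ or $1+\delta_i$. The delays differ by at most $2$. They agree precisely in the following cases.

- If $x_i$ is existential, $A$ takes the true route of exactly one of $x_i,\bar x_i$.
- If $x_i$ is universal, $A$ takes only the true route of $x_i$ when $B$ has delay $1$, and only that of $\bar x_i$ when $B$ has delay $2$.

So a position synchronized at stage $i$ records an assignment to $x_1,\dots,x_i$, in which a literal is true if its true route was taken.

**Observation 4.** *A position synchronized at stage $n$ has value $(0,2)$ if its assignment satisfies all clauses. Otherwise it has value $(2j+1,1)$ for some unsatisfied clause $C_j$.*

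*Proof.* Count time from this position. We will see that $A$ can pay at most $2m+1<M$. Hence it enters its corridor and eventually a ramp. By Observations 2 and 3, $B$ must then stay on the main line.

The decisions occur in a fixed order. First $B$ passes $\Sigma_0,\dots,\Sigma_{m-1}$, before time $\nu$. Then $A$ chooses a ramp, between times $4\nu$ and $5\nu$. Finally $B$ chooses a route in $\Sigma_m$, after time $5\nu$. A route that brings $B$ to $f$ at time $\tau$ is legal exactly when $A$ can keep moving until time $\tau$.

*Case I: $B$ accepts.* It reaches $f$ by time $T-1$, while $A$ is still on a ramp. So $A$ pays nothing, and $B$ takes the free long route in $\Sigma_m$. The value is $(0,2)$.

*Case II: $B$ names $C_j$.* Player $A$ has the following options.

- On the default ramp and tail it can move until time $T+2m$. Then $B$ takes the long route, and the costs are $(2j+1,1)$.
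- If $\ell$ is true, its false route is unused, so its ramp and tail are available. There $A$ can move until time $T+m$ and no longer. Rule (R1) forces $B$ onto the short route, and the costs are $(g_\ell(j),3)$.
- If $\ell$ is false, its ramp is inaccessible in version X. In versions L and F it leaves $A$ stuck at time $T-1$, so entering it is illegal.

Thus the value in Case II is $(2j,3)$ if $C_j$ contains a true literal, and $(2j+1,1)$ otherwise. Player $B$ names an unsatisfied clause if there is one, and accepts if there is none. ◇

We now prove the following by downward induction on $i$.

> A position synchronized at stage $i$ has value $(2(n-i)\omega,\,2)$ if the remaining quantified formula is true. Otherwise it has value $(2(n-i)\omega+\gamma,\,1)$ for some $1\le\gamma\le2m+1$.

Observation 4 is the case $i=n$. Note that all these costs of $A$ are below $M$.

Start from a position synchronized at stage $i-1$. Player $B$ selects its route in round $4$, before $A$ selects its first route in round $6$. If $A$ leaves the main line before reaching $a_i$, it pays at least $M$ by Observation 1.

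Suppose $A$ chooses a delay different from that of $B$. If $B$ enters a trap before $A$ reaches $a_i$, then $A$ pays at least $M$ by Observation 1. Otherwise $B$ stands on a guard of $b_i$ when $A$ arrives at $a_i$. By Observation 3, $B$ can finish at cost $0$. Its equilibrium continuation therefore avoids $(f,s)$, and again $A$ pays at least $M$.

If $A$ matches the delay and stays on the main line, Observations 2 and 3 leave $B$ no alternative. The play reaches a position synchronized at stage $i$, and $A$ pays $2\omega$ on the way. By induction this option costs $A$ less than $M$ in total, so $A$ matches.

For existential $x_i$, player $A$ chooses the truth value and strictly prefers a true remaining formula. For universal $x_i$, player $B$ chooses it and strictly prefers a false one. This completes the induction.

Taking $i=0$, the formula $\Phi$ is true if and only if $c(A)\le2n\omega$ and $c(B)\le2$. ∎

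## 3 The Shortest Connection Game on Tame Graphs

An undirected graph is *$k$-tame* if it contains no subdivision of $F_k$, $L_k$ or $X_k$. A *$\rho$-region* is the vertex set of a component that remains after deleting the vertices of at most $\rho$ disjoint paths. A vertex set $Y$ is *shattered* by the $\rho$-regions if every subset of $Y$ has the form $Y\cap R$ for a $\rho$-region $R$.

**Theorem 4.** *For all $k,\rho$ there is a $d$ such that, in a $k$-tame graph, no set of more than $d$ vertices is shattered by the $\rho$-regions. Consequently a $k$-tame graph on $n$ vertices has at most $(n+1)^d$ $\rho$-regions.*

**Example 1.** All three exclusions are needed. In $F_k$ and $L_k$, a path from $p_1$ to $q_k$ through the triangles can visit any subset of the $v_i$, and the rest of the graph is connected. In $X_k$, a path may change sides at any subset of the crossings, and its complement is spanned by another path. Each of these graphs has at least $2^k$ $1$-regions.

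Besides Menger's theorem, we use two classical results.

- Graphs excluding a fixed planar graph as a minor have bounded treewidth [13]. The graph $L_k$ is planar with maximum degree at most three, so an $L_k$ minor yields a subdivision of $L_k$ [5]. Hence there is $w=w(k)\ge1$ such that every $k$-tame graph has a tree decomposition with bags of size at most $w$.
- A family of subsets of an $n$-set that shatters no set of size $d+1$ has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ members (the Sauer–Shelah lemma [14]).

So only the first assertion of Theorem 4 needs proof. In Sections 3.1 and 3.2, $G=(V,E)$ is an undirected $k$-tame graph and $Y\subseteq V$.

### 3.1 Chains of Separations

A *separation* is a pair $(U,W)$ with $U\cup W=V$ and no edge between $U\setminus W$ and $W\setminus U$. A *chain of length $N$* consists of separations $(U_0,W_0),\dots,(U_N,W_N)$ and *markers* $y_1,\dots,y_N\in Y$ such that
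$$U_0\subseteq\dots\subseteq U_N,\qquad W_0\supseteq\dots\supseteq W_N,\qquad y_i\notin U_{i-1}\cup W_i .$$
Its *separators* are $S_i=U_i\cap W_i$, its *order* is $\max_i|S_i|$, and its *cells* are $G_i=G[W_{i-1}\cap U_i]$. The marker $y_i$ lies in $G_i$, in no other cell, and in no separator.

A subsequence of the separations again gives a chain. Passing to it discards cells at the ends and merges consecutive cells. A merged cell may keep any one of its old markers.

The chain is *linked* if all separators have the same size $r$ and $G[W_0\cap U_N]$ contains $r$ disjoint $S_0$–$S_N$ paths. We fix such paths and call them *rails*.

**Proposition 5.** *If $|Y|$ is large enough in terms of $w$ and $N$, there is a linked chain of length $N$ and order at most $w$.*

**Proof.** We first find long chains without requiring them to be linked.

Take a rooted tree decomposition with bags of size at most $w$ and at most two children per node. Assign each $y\in Y$ to the highest node whose bag contains it. Walk from the root to a leaf along $z_1,\dots,z_p$, always choosing a child whose subtree has the most assigned elements.

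Let $V_j$ be the union of the bag of $z_j$ and all bags in the subtree of its unchosen child, if there is one. Then $(V_1,\dots,V_p)$ is a path decomposition with $|V_j\cap V_{j+1}|\le w$.

Call $j$ *productive* if some element of $Y$ first appears in $V_j$. Let $\eta_j$ count the elements assigned to the subtree of $z_j$, and put $\eta_{p+1}=0$. We have $\eta_j+w\le2(\eta_{j+1}+w)$, and $\eta_j=\eta_{j+1}$ unless $j$ is productive. So there are at least $\log_2(|Y|/w)$ productive indices.

For each productive $j$, choose one $y\in Y$ first appearing in $V_j$, and consider the interval $\{j':y\in V_{j'}\}$. Any index lies in at most $w+1$ of these intervals. Greedy colouring therefore gives pairwise disjoint intervals forming at least a $1/(w+1)$ fraction of them. Let their right ends be $j_1<j_2<\cdots$, and put $j_0=0$. The sets
$$U_i=\bigcup_{j\le j_i}V_j,\qquad W_i=\bigcup_{j>j_i}V_j$$
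form a chain of order at most $w$, whose length tends to infinity with $|Y|$.

Now put $N_0=N$ and $N_r=(N+1)(N_{r-1}+1)$. We show by induction that a chain of order at most $r$ and length $N_r$ yields a linked chain of length $N$ and order at most $r$. For $r=0$ there is nothing to prove.

For $r>0$, take $N_{r-1}+1$ disjoint consecutive groups of $N+1$ separations each. If some group has $r$ disjoint paths between its first and last separator, it is a linked chain. Otherwise Menger's theorem gives, for each group, a separation of order less than $r$ nested between its first and last member. There is a marker between any two consecutive groups. So the new separations form a chain of length $N_{r-1}$ and order at most $r-1$, and induction applies. ∎

Consider a linked chain, and put $H=G[W_0\cap U_N]$. Each rail $Q$ has exactly one vertex $Q(i)$ in $S_i$. Its part in $G_i$ is the subpath from $Q(i-1)$ to $Q(i)$.

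A *bridge* is either a non-rail edge of $H$ with both ends on rails, or a component of $H$ minus the rails together with its edges to the rails. Its vertices on rails are its *attachments*, and its other vertices form its *interior*. Since the rails cover all separators, every bridge lies in a cell. A *link* is a bridge attaching to at least two rails.

The *type* of a marker on a rail $Q$ is $\{Q\}$. The type of any other marker is the set of rails to which its bridge attaches. Passing to a subchain changes neither the surviving bridges nor the types of the surviving markers.

**Proposition 6.** *If $|Y|$ is large enough in terms of $k$ and $N$, there is a linked chain of length $N$ with at most $w$ rails and the following properties.*

1. *All markers have the same type.*
2. *Each rail $Q$ is either a single vertex, called an apex, or is moving, meaning that $Q(i-1)\ne Q(i)$ for all $i$.*
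3. *Two rails are joined by a link either in every cell or in none. In the first case they are called neighbours.*
4. *A moving rail with a moving neighbour has no other neighbour.*
5. *A link has at most one attachment on each moving rail.*
6. *If a link attaches to a moving rail $Q$ at $p$, then no bridge attaching only to $Q$ has attachments both strictly before and strictly after $p$.*
7. *No cell contains a cross. A cross between moving rails $Q,Q'$ consists of two distinct links, one attaching at $p$ and $q'$, the other at $q$ and $p'$, where $p$ strictly precedes $q$ on $Q$ and $p'$ strictly precedes $q'$ on $Q'$.*

**Proof.** Start with a sufficiently long linked chain from Proposition 5. There are at most $2^w$ types, so a long subchain satisfies 1.

For 2 and 3, consider the cell properties "$Q(i-1)\neq Q(i)$" and "a link in the cell joins $Q$ and $Q'$". Each holds for a merged cell exactly when it holds for one of its constituents.

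Fix one such property, and divide $a^2$ cells into $a$ groups of $a$ consecutive cells. If it fails throughout some group, keep only that group. Otherwise merge each group. We obtain $a$ cells in which the property holds everywhere or nowhere, and later merging and discarding preserve this. At most $w^2$ repetitions give 2 and 3.

Let $Z$ be the set of apices. Nonconsecutive cells now intersect exactly in $Z$.

Let $Q$ be a moving rail and $Q'$ another rail. A *$(Q,Q')$-tripod* in $G_i$ consists of a cycle and three disjoint paths from the cycle to $Q(i-1)$, to $Q(i)$ and to a vertex $z\in Q'$. Each path meets the cycle only in its first vertex. The first two paths may be trivial, but the third is not. No vertex of the tripod other than $z$ may lie in $Q'\cup Z$.

Merge the cells in groups of five. Suppose a moving rail $Q$ has a moving neighbour $Q'$ and another neighbour $Q''$. In each group, take paths through links from $Q$ to $Q'$ in the first and fifth cell. With subpaths of $Q$ and $Q'$ they form a cycle. Adding a path through a link from $Q$ to $Q''$ in the third cell, and the two remaining ends of $Q$ in the group, gives a tripod. So if 4 fails, every merged cell contains a tripod.

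Suppose $k$ pairwise nonconsecutive cells contain $(Q,Q')$-tripods. Joining them along $Q$ gives a subdivision of $F_k$ if $Q'$ is an apex. If $Q'$ is moving, it gives a subdivision of $L_k$ together with a subpath of $Q'$. Likewise, $k$ pairwise nonconsecutive cells with crosses between the same two rails give a subdivision of $X_k$.

As $G$ is $k$-tame, fewer than $4kw^2$ cells contain a tripod or a cross. Keep $N$ consecutive cells containing neither. Then 4 and 7 hold.

Suppose 5 fails. A path through the link between two attachments on $Q$ forms a cycle with $Q$. The connected interior of the link contains a path from this cycle to an attachment on another rail. This gives a tripod.

Suppose 6 fails. A path through the offending bridge forms a cycle with a subpath of $Q$ that has $p$ as an inner vertex. The link at $p$ lies in the same cell and completes a tripod. Hence 5 and 6 hold as well. ∎

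### 3.2 Counting Regions

**Proof of Theorem 4.** Put $N=32(\rho+w+1)$. Suppose that a set $Y$ large enough for Proposition 6 is shattered. Take the resulting chain, with marker type $\theta$ and apex set $Z$. There are a set $\mathcal P$ of at most $\rho$ disjoint paths and a component $R$ of $G-V(\mathcal P)$ such that
$$y_i\in R\iff i\text{ is even}.$$
We derive a contradiction by finding two consecutive markers that are both in $R$ or both outside $R$. We repeatedly use that $R$ is connected and is not contained in one cell.

Deleting $Z$ splits $\mathcal P$ into at most $\rho+w$ paths, called *strands*. A cell is *quiet* if it contains no end of a strand. A vertex outside $Z$ lies in at most two cells, so at most $4(\rho+w)$ cells are not quiet. Therefore
$$\text{any }16(\rho+w)+4\text{ consecutive cells include four consecutive quiet cells.}\tag{1}$$

**Case 1: $\theta$ contains no moving rail.** Then $y_i$ lies in the interior $D$ of a bridge, and the neighbours of $D$ in $G$ are exactly the apices in $\theta$. A strand meeting $D$ would be contained in $D$. So if $G_i$ is quiet, $D$ avoids $\mathcal P$, and $y_i\in R$ holds exactly when $R$ contains an apex in $\theta$. This condition does not depend on $i$. Two consecutive quiet cells give the contradiction.

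**Case 2: $\theta$ contains a moving rail.** Let $\mathcal Q$ consist of this rail and its moving neighbour, if it has one. By property 4, $|\mathcal Q|\le2$, and if $|\mathcal Q|=2$ then neither rail has any further neighbour.

Let $T_j=\{Q(j):Q\in\mathcal Q\}$. Let $K_j$ consist of the parts of these rails in $G_j$ and all bridges in $G_j$ attaching to them, with the apices deleted. Then $K_j$ is connected by property 3, and it contains $y_j$.

In $G-Z$, the only vertices of $K_{a+1}\cup\dots\cup K_b$ that can have neighbours outside this union are those of $T_a\cup T_b$. If $|\mathcal Q|=2$, this holds in $G$ as well.

For $Q\in\mathcal Q$, the *band* of $Q$ in $G_j$ consists of its part in $G_j$ and the bridges in $G_j$ attaching to $Q$ and to no other rail. The *ports* of the band are the attachments on $Q$ of links in $G_j$.

**Observation 5.** *If a strand contains a $Q(j-1)$–$Q(j)$ path inside the band of $Q$ in $G_j$, then $R$ avoids this band.*

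*Proof.* By property 6, the path contains every port. So it contains every vertex of the band that has a neighbour outside the band. As $R$ is connected and is not contained in the band, it cannot meet the band. ◇

We next choose four consecutive quiet cells $G_{i-1},\dots,G_{i+2}$ such that
$$\text{each of }T_{i-2},\dots,T_{i+2}\text{ contains at most one vertex of }\mathcal P.\tag{2}$$
If $|\mathcal Q|=1$, any four cells given by (1) will do.

If $|\mathcal Q|=2$, follow a path in $R$ from $y_{N/2}$ to $y_2$ until it first meets $T_2\cup T_N$. This segment stays in $K_3\cup\dots\cup K_N$. Hence, for at least $N/2-3$ consecutive indices $j$, the set $R$ contains a $T_{j-1}$–$T_j$ path $R_j$ in $K_j$. Choose the four cells among these by (1). Each of the five sets in (2) then has a vertex in $R$, so (2) holds.

If no strand meets the connected graph $K_i\cup K_{i+1}$, then $y_i$ and $y_{i+1}$ lie in the same component of $G-V(\mathcal P)$, a contradiction.

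So take a strand vertex in $K_i\cup K_{i+1}$. The four cells are quiet, so following the strand in either direction leads to $T_{i-2}\cup T_{i+2}$. By (2), the two vertices first reached are the unique vertices of $\mathcal P$ in $T_{i-2}$ and in $T_{i+2}$. Thus the resulting subpath does not depend on the chosen vertex, and it meets each intermediate $T_j$ exactly once.

It follows that, for $j\in\{i,i+1\}$, the vertices of $\mathcal P$ in $K_j$ are those of a single $T_{j-1}$–$T_j$ path $P_j$. The paths $P_i$ and $P_{i+1}$ share an end.

*Case 2.1: $\mathcal Q=\{Q\}$.* By property 5, the interior of each link in $K_j$ is joined to the rest of $K_j$ at only one vertex. So $P_j$ stays in the band, and $R$ avoids the band by Observation 5.

If $\theta=\{Q\}$, both $y_i$ and $y_{i+1}$ are outside $R$. Otherwise $y_j$ lies in the interior of a link. This interior avoids $\mathcal P$, and its neighbours are one port and the apices in $\theta$. Hence $y_j\in R$ exactly when $R$ contains an apex in $\theta$. Again the two markers agree.

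*Case 2.2: $\mathcal Q=\{Q,Q'\}$.* By property 5, a link in $K_j$ has exactly two attachments, $p\in Q$ and $p'\in Q'$. We claim that every $T_{j-1}$–$T_j$ path in $K_j$ meets $\{p,p'\}$.

Call the vertices before $p$ on $Q$ or before $p'$ on $Q'$ *early*, and those after them *late*. A path avoiding $p$ and $p'$ would have to pass through a bridge from an early to a late vertex. If these two vertices lie on the same rail, property 5 or 6 fails. If they lie on different rails, the cell contains a cross. This proves the claim.

The paths $P_j$ and $R_j$ are disjoint and both meet $\{p,p'\}$. So $P_j$ contains only one of $p,p'$, and uses no edge of the link. As this holds for every link, $P_j$ lies in the band of one rail. Since $P_i$ and $P_{i+1}$ share an end, it is the same rail in both cells, say $Q$.

By Observation 5, $R$ avoids the band of $Q$. The rest of $K_j$ consists of the band of $Q'$ and the interiors of the links. It is connected, avoids $\mathcal P$ and contains $R_j$, so it lies in $R$. Therefore $y_j\in R$ exactly when $\theta\ne\{Q\}$, for both $j=i$ and $j=i+1$. This is the final contradiction. ∎

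### 3.3 A Polynomial Algorithm

**Theorem 7.** *For fixed $k$, spe-conn of SCG can be computed in polynomial time when the underlying graph is $k$-tame.*

**Proof.** Consider a position with paths $P_A,P_B$ ending in $a,b$. In the underlying graph, define:

- $R_A$ as the component of $a$ after deleting $P_A-a$ and $P_B$;
- $R'_A$ as the component of $a$ after deleting only $P_A-a$.

Define $R_B$ and $R'_B$ symmetrically. The *signature* of the position consists of the player to move and the tuple $(a,b,R_A,R'_A,R_B,R'_B)$.

Until the game ends, $A$ stays in $R_A$, and no vertex of $R_A-a$ has been visited so far. Every neighbour $v$ of $R_A$ outside $R_A$ lies on one of the two paths. If $v\in P_B$, then $v\in R'_A$. If $v\in P_A$, then $v\notin R'_A$.

So for every edge that $A$ might consider later, the signature and the intervening moves determine whether its head is free, is forbidden by (R3), or ends the game. The same holds for $B$. Positions with equal signatures therefore have identical continuation trees, and hence the same legal moves and the same value.

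The four sets in a signature are $2$-regions. By Theorem 4 there are at most $2n^2(n+1)^{4d}$ signatures, where $n=|V|$ and $d=d(k,2)$.

Run backward induction recursively from the initial position, storing a value and an optimal move for each signature. Each signature is expanded once and has at most $n$ successors. Their signatures are found by graph search. Every finite cost that occurs is a sum of at most $n$ edge costs. The stored moves yield spe-conn. ∎

The algorithm needs neither the value of $k$ nor a decomposition of the graph.

It also applies to other games in which two players extend disjoint simple paths. In Partizan Vertex Geography the first player unable to move loses. In Tron both continue as long as they can, and the longer path wins.

**Corollary 8.** *For fixed $k$, the winner of Partizan Vertex Geography and of Tron, directed or undirected, can be found in polynomial time when the underlying graph is $k$-tame.*

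**Proof.** The signature again determines the continuation tree. Store the winner in the first game, and the optimal future difference of path lengths in the second. If the players choose their starting vertices, evaluate all pairs. ∎

**Proof of Theorem 1.** The first assertion is Theorem 3 together with membership in PSPACE. Otherwise $\mathcal C$ misses a member of each family. Each family is increasing under subgraphs, so $\mathcal C$ misses $F_k$, $L_k$ and $X_k$ for a common $k$. Since $\mathcal C$ is topological, all its members are $k$-tame, and Theorem 7 applies. ∎

**Proof of Corollary 2.** (a) Each of $F_3,L_3,X_3$ contains a subdivision of $K_4$. The branch vertices are $\{p_2,q_2,v_2,h\}$, $\{p_2,q_2,v_2,h_2\}$ and $\{p_2,q_2,p'_2,q'_2\}$, respectively. So the obstructions of index $3(r+1)$ contain $r+1$ edge-disjoint subdivisions of $K_4$, and Theorem 7 applies. Series-parallel and outerplanar graphs fall under $r=0$.

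(b) The graph $L_k$ is planar and has maximum degree at most three. The bags $\{h_i,p_i,v_i,q_i\}$ and $\{h_i,q_i,p_{i+1},h_{i+1}\}$ show that its treewidth is at most three. These conditions define a topological class, and Theorem 3 applies.

(c) Since $H$ has minimum degree at least three, the $H$-minor-free graphs form a topological class. Moreover $F_k$ is a minor of $L_k$, so a minor-closed class missing $F_k$ also misses $L_k$. Now apply Theorem 1. ∎

## 4 Conclusion

On topological classes, triangle fans, triangle ladders and crossed ladders are the only obstacles to solving the simple-path game efficiently. If a member of each family is excluded, backward induction needs only polynomially many distinct subgames. If one family is present in full, the game can simulate quantified Boolean formulas.

Several questions remain. Our proof gives a very large exponent $d$, and its true dependence on $k$ is unknown to us. The hardness proof uses long subdivisions, so it does not classify classes that are not closed under subdivision. We also do not have a classification for the game without (R3).
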